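# The Limits of the Tetrachotomy for Ontology-Mediated Queries with a Covering Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerasimova, Kikot, Kurucz, Podolskii and Zakharyaschev classified the data complexity of Boolean conjunctive queries mediated by the covering axiom $A\sqsubseteq F\sqcup T$, assuming that the query is a directed path and that $F$ and $T$ are disjoint. In particular, each such query is datalog-rewritable or coNP-complete. We show how much of this survives when the assumptions are relaxed. Without disjointness, their syntactic criterion of coNP-hardness fails (unless P = NP). Nevertheless, we prove that a directed path query whose first and last nodes each carry exactly one of $F$ and $T$ is coNP-hard whenever it is not datalog-rewritable. Two examples then show where this dichotomy ends. One is an oriented path, without disjointness. The other is a tree, with disjointness. Both use a single binary predicate, are complete for parity logspace, and have no datalog rewriting.

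## 1. Introduction

### 1.1. How far does the tetrachotomy reach?

A *d-sirup* is an ontology-mediated query $(\mathsf{cov}_A,q)$, where $\mathsf{cov}_A=\{A\sqsubseteq F\sqcup T\}$ and $q$ is a Boolean conjunctive query (CQ) with unary predicates $F,T$ and any binary predicates. It asks whether $q$ has a match in the data however the $A$-nodes are distributed between $F$ and $T$. Adding the axiom $F\sqcap T\sqsubseteq\bot$ gives a *dd-sirup* $(\mathsf{cov}^\bot_A,q)$. A node labelled by both $F$ and $T$ is a *twin*, and a node labelled by exactly one of them is *solitary*. A dd-sirup with a twin is trivial, so allowing twins amounts to giving up disjointness.

Gerasimova et al. [10] proved that, if $q$ is a directed path without twins, then answering $(\mathsf{cov}_A,q)$ is in AC⁰ or is NL-, P- or coNP-complete. The hardest part of this tetrachotomy is its last boundary, about which it makes two statements.

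- **(criterion)** Two solitary $F$-nodes and two solitary $T$-nodes make the query coNP-hard.
- **(dichotomy)** The query is datalog-rewritable or coNP-hard.

The first open problem in [10] asks for classifications of paths with twins, undirected paths and trees. Section 2 of [10] also leaves open whether tractability implies datalog-rewritability. We ask which of the two statements extend to these classes.

### 1.2. Our contribution

We prove four results.

- **Twins defeat the criterion.** Every word over $\{F,T\}$ is the sequence of solitary labels of a directed path CQ whose d-sirup is in P (Theorem 2).
- **The dichotomy survives twins.** If a directed path CQ has solitary first and last nodes, then its d-sirup is datalog-rewritable or coNP-complete (Theorem 3).
- **Disjointness does not save it on trees.** Some dd-sirup with a tree-shaped CQ is ⊕L-complete and not datalog-rewritable (Theorem 11).
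- **It needs the path to be directed.** Some d-sirup whose CQ is an oriented path, with twins and solitary ends, is ⊕L-complete and not datalog-rewritable (Theorem 12).

Since ⊕L ⊆ P, the picture is as follows, provided that P ≠ NP.

| shape of $q$ | without twins | with twins |
|---|---|---|
| directed path | both statements hold [10] | criterion fails; dichotomy holds for solitary ends |
| oriented path | dichotomy open | dichotomy fails, even for solitary ends |
| undirected tree | dichotomy fails | dichotomy fails |

The two examples have no rewriting even into fixed-point logic with counting, and this needs no complexity assumption. The conclusion of [10] names two sources of difficulty: overlapping classes, and several binary atoms on one pair of variables. The tree example has neither.

We do not obtain a full classification of paths with twins. Theorem 3 assumes solitary ends, gives no syntactic test, and does not separate NL from P.

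**Structure of the article.** Section 2 fixes the terminology. Section 3 refutes the criterion, Section 4 proves the dichotomy, and Section 5 constructs the two examples. Section 6 lists the remaining questions.

### 1.3. Related work

Ontology-mediated queries are closely connected to constraint satisfaction problems (CSPs) [3, 9, 15]. The CSP dichotomy [4, 19] therefore implies that every d-sirup is in P or coNP-complete. The same connection gives tractable queries without datalog rewritings in expressive logics such as $\mathcal{ALC}$, where the CSP is written into the ontology. Here the ontology is fixed. Lutz and Sabellek [14] proved an AC⁰/NL/P trichotomy for $\mathcal{EL}$. Kikot et al. [12] separated AC⁰, L and NL-hardness for ditree dd-sirups, without treating the boundary with coNP.

We borrow several ideas. The template in Lemma 4 is a standard dual of a path [16]. Lemma 5 generalises the argument that shifts a cycle of a self-map in the cogwheel lemma of [10, Section 6.1]. Making one rule act as several by supplying dummy matches is familiar from [11, 12]. The encoding of edge labels by oriented paths comes from [6, 8].

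## 2. Preliminaries

We treat CQs and ABoxes (data instances) as labelled digraphs. A *match* of $q$ is a homomorphism from $q$. By a *$T$-node* or *$F$-node* of $q$ we always mean a solitary one.

A node of an ABox $\mathcal A$ is *undecided* if it is labelled by $A$ but by neither $F$ nor $T$. A *colouring* gives each undecided node one of the labels $F,T$. It is *safe* if the resulting ABox has no match of $q$. The certain answer to $(\mathsf{cov}_A,q)$ over $\mathcal A$ is 'no' iff $\mathcal A$ has a safe colouring. The answer to $(\mathsf{cov}^\bot_A,q)$ is the same, except that it is 'yes' if $\mathcal A$ has a twin. Complexity always means data complexity, and both problems are in coNP.

A *pre-match* is defined like a match, except that solitary nodes may also be sent to undecided nodes. An undecided node is *contested* if some pre-match sends a $T$-node to it and some pre-match sends an $F$-node to it. A pre-match is *relevant* if every undecided image of a solitary node is contested.

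Our upper bounds rest on a form of pure literal elimination.

**Lemma 1.** *Suppose each relevant pre-match $h$ is assigned a constraint $\kappa_h$ on the colours of contested nodes such that*

1. *every colouring in which $h$ is a match violates $\kappa_h$;*
2. *every colouring that violates $\kappa_h$ has a match of $q$.*

*Then a safe colouring exists iff the constraints $\kappa_h$ are jointly satisfiable.*

*Proof.* A safe colouring satisfies the constraints by (2). Conversely, take a solution and give each remaining undecided node a colour that no pre-match requires there. Any match is then a relevant pre-match, which (1) excludes. ∎

For fixed $q$, the contested nodes and relevant pre-matches are first-order definable. In each application below, so are the constraints.

## 3. First observations: twins can hide solitary nodes

A contested node lies on the images of two copies of $q$. A match can leave one copy at this node and continue along the twins of the other.

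**Theorem 2.** *(i) For every word $s_1\dots s_m$ over $\{F,T\}$, $m\ge1$, there is a directed path CQ with one binary predicate and solitary ends whose solitary labels spell this word and whose d-sirup is in P.*

*(ii) The d-sirup with the following CQ is in NL:*

```
 T     T    FT    FT    FT     F          FT     F
 0 --> 1 --> 2 --> 3 --> 4 --> 5 --> 6 --> 7 --> 8
```

*Proof.* (i) Take nodes $x_1,\dots,x_m$ labelled $s_1,\dots,s_m$. Working from right to left, insert between $x_r$ and $x_{r+1}$ as many twins as there are nodes after $x_{r+1}$. For a contested node $v$, let $\mu(v)$ be the least $r$ such that some pre-match sends $x_r$ to $v$.

Given a relevant $h$, let $r$ be least such that $v=h(x_r)$ is undecided and $\mu(v)<r$. If there is none, let $r=m$. In the first case, a pre-match witnessing $\mu(v)$ supplies a path of twins from $v$ that is long enough to receive everything after $x_r$. So we can take for $\kappa_h$ the clause 'some undecided $h(x_j)$ with $j\le r$ does not have colour $s_j$'. Over the variables '$v$ has colour $s_{\mu(v)}$', all its literals except possibly the last are negative. Lemma 1 thus reduces the problem to Horn satisfiability.

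(ii) Let $h$ be relevant. If $h(1)$ is undecided, it is also an image of node 5 or 8. It then has a twin predecessor, which can receive node 0. If $h(5)$ is undecided, it is also an image of node 0 or 1. It then starts a path that can receive nodes 6, 7 and 8. So $\kappa_h$ needs at most one literal for the $T$-nodes and one for the $F$-nodes, and the problem reduces to 2SAT. ∎

## 4. A datalog/coNP dichotomy for directed paths with solitary ends

**Theorem 3.** *Let $q$ be a directed path CQ, possibly with twins, whose first and last nodes are solitary. Then $(\mathsf{cov}_A,q)$ is datalog-rewritable or answering it is coNP-complete.*

In view of Theorem 2, we cannot build a reduction from the order of the solitary nodes. We argue in three steps instead.

1. A counterexample would give an ABox that stores one bit and admits only affine relations between its copies.
2. Such a bit can always be read out into a chain of copies of $q$.
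3. Two chains can be joined so that exactly one of the four pairs of values is forbidden. This relation is not affine.

Let $q$ have nodes $0,\dots,n$, where we may assume $n\ge1$. Edge $e$ leads from $e-1$ to $e$ and has predicate $R_e$. Node $e$ has label set $\lambda_e\subseteq\{F,T\}$. We write $q[i,j]$ for the subpath from $i$ to $j$, and $q(i,j]$ for this subpath with the labels of $i$ removed. For a node $w$ of an ABox, $P(w)$ is the set of all $k$ such that $q[0,k]$ has a match sending $k$ to $w$.

### 4.1. Extracting an affine bit

Call an ABox $\mathcal G$ an *affine bit* if the following hold.

- **(B1)** It has exactly two safe colourings. They differ on every undecided node, and each uses both colours.
- **(B2)** Let $\mathcal H$ be obtained from two disjoint copies of $\mathcal G$ by adding new nodes and edges. Of the four pairs of safe colourings of the copies, the number that extend to a safe colouring of $\mathcal H$ is not three.

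A *polymorphism* of a structure $\mathcal C$ is a homomorphism $\mathcal C^k\to\mathcal C$. A relation is *invariant* if all polymorphisms preserve it. The invariant relations are exactly those defined by an ABox with distinguished nodes, as the set of images of these nodes under homomorphisms to $\mathcal C$ [5].

We use the following combination of the bounded width theorem [2], the results of Valeriote [18] and Szendrei [17] on strictly simple algebras, and the hardness criterion of [5]. See also [13].

**Fact.** *Let $\mathcal C$ be a finite structure whose polymorphisms are all idempotent. Suppose $\mathrm{CSP}(\mathcal C)$ is not NP-hard and its complement is not definable in datalog. Then there are an invariant set $B$, a finite abelian group $M\neq0$ and a surjection $\pi\colon B\to M$ with two properties:*

- *every polymorphism induces on $M$ an operation $r_1x_1+\dots+r_kx_k$, where the $r_i$ are endomorphisms that sum to the identity;*
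- *$x-y+z$ is one of the induced operations.*

**Lemma 4.** *If $(\mathsf{cov}_A,q)$ is neither datalog-rewritable nor coNP-hard, then there is an affine bit.*

*Proof.* **The template.** Let $\mathcal D$ consist of the pairs $(\ell,P)$ with $\ell\subseteq\{F,T\}$ and $P\subseteq\{0,\dots,n-1\}$ such that $0\in P$ whenever $\lambda_0\subseteq\ell$. The pair carries the labels in $\ell$, and also $A$ if $\ell\ne\emptyset$. There is an $R$-edge from $(\ell,P)$ to $(\ell',P')$ iff $k+1\in P'$ for all $k\in P$ with $R_{k+1}=R$ and $\lambda_{k+1}\subseteq\ell'$.

By induction along $q$, there is no match in $\mathcal D$. Conversely, an ABox with no undecided nodes and no match maps to $\mathcal D$ by $\theta(w)=(\ell(w),P(w))$, where $\ell(w)$ is the set of labels $F,T$ of $w$. Hence an ABox has a safe colouring iff it maps to $\mathcal D$, or equivalently to its core $\mathcal C$.

The map $\theta\colon\mathcal C\to\mathcal D$ is injective because $\mathcal C$ is a core, and automorphisms of $\mathcal C$ preserve its values. So the only endomorphism of $\mathcal C$ is the identity, and all polymorphisms are idempotent. Apply the Fact, choosing $B$ minimal under inclusion.

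**A node whose colour is an affine function.** For $\delta\in M$, the relation
$$E_\delta=\{(b,b')\in B^2\mid \pi(b')=\pi(b)+\delta\}$$
is invariant. Fix $\delta\ne0$ and an ABox defining $E_\delta$ on nodes $x,y$. For any extension $\mathcal A$ of this ABox, put
$$\mathrm{val}(\mathcal A)=\{\pi(h(x))\mid h\colon\mathcal A\to\mathcal C\}.$$
This set is closed under $a-b+c$, so it is empty or a coset. Add labels $F$ or $T$ to undecided nodes for as long as val stays equal to $M$. Call the result $\mathcal G_1$.

We claim that $\mathcal G_1$ still has an undecided node. It defines on $x,y$ an invariant subrelation of $E_\delta$. Both projections of this subrelation are mapped onto $M$, so they equal $B$ by minimality. Therefore every row of copies of $\mathcal G_1$, with each $y$ glued to the next $x$, maps to $\mathcal C$. On the other hand, gluing $x$ to $y$ in a single copy gives an ABox that does not map to $\mathcal C$. If there were no undecided nodes, this ABox would have a match of $q$. As $q$ is a path, the match would lift to a long enough row, a contradiction.

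Let $u$ be undecided in $\mathcal G_1$. The sets $\mathrm{val}(\mathcal G_1\cup\{T(u)\})$ and $\mathrm{val}(\mathcal G_1\cup\{F(u)\})$ are proper subsets of $M$ and cover it. Hence they are the two cosets of a subgroup of index 2. Identifying the colours with $\mathbb Z_2$, we obtain an affine surjection $\chi\colon M\to\{F,T\}$. Any homomorphism $h$ from a coloured $\mathcal G_1$ to $\mathcal C$ forces $u$ to have colour $\chi(\pi(h(x)))$.

**The bit.** Choose $\varepsilon\in M$ with $\chi(v+\varepsilon)\ne\chi(v)$ for all $v$. Join two copies of $\mathcal G_1$ at their nodes $x$ by an ABox defining $E_\varepsilon$. The result still has $\mathrm{val}=M$. So both colours of $u$ occur in safe colourings, and the two copies of $u$ always have opposite colours.

Take two safe colourings that differ on $u$ and on as few nodes as possible. Add as labels the colours on which they agree, and call the result $\mathcal G$. A third safe colouring would differ on $u$ from one of the two and be closer to it. This proves (B1).

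For $\mathcal H$ as in (B2), the pairs of $\pi$-values that homomorphisms $\mathcal H\to\mathcal C$ give to the two nodes $x$ form a coset in $M^2$ or the empty set. The extendable pairs of colourings correspond to the image of this set under $\chi\times\chi$. That image has 0, 1, 2 or 4 elements. ∎

### 4.2. Chains of copies

Let $i_r<j_r$, for $r\le m$, be solitary nodes of $q$ with $i_{r+1}<j_r$. The *chain* of type $(i_1,j_1)\cdots(i_m,j_m)$ consists of copies $Q_1,\dots,Q_m$ of $q$. In $Q_r$, node $i_r$ is the *entry* and node $j_r$ is the *exit*. These nodes, the *contacts*, have their labels replaced by $A$. The exit of $Q_r$ is glued to the entry of $Q_{r+1}$. Given a colouring, a contact is *wrong* in a copy if its colour differs from the label it replaced there.

A match can change copies only by passing from $Q_r$ to $Q_{r+1}$ at the exit of $Q_r$. Indeed, a walk that passes in the other direction has at most $i_{r+1}+n-j_r<n$ edges.

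A *folding* of $q$ into one or more coloured chains assigns to each edge $e$ of $q$ an edge $\gamma(e)$ of some copy whose end node carries the labels $\lambda_e$. Let $g(e)$ be the number of $\gamma(e)$ in its copy, so that $g$ maps $\{1,\dots,n\}$ to itself. Call $e$

- a *break* if $e=n$ or $\gamma(e+1)$ is not the edge following $\gamma(e)$ in the same copy;
- *faulty* if $\gamma(e)$ ends in a contact that is wrong in its copy.

**Lemma 5.** *(i) Some cycle of $g$ contains a break.*

*(ii) If a cycle of $g$ contains a faulty edge, then there are a $T$-node $e$ and an $F$-node $e'$ such that $\gamma(e)$ and $\gamma(e')$ end in contacts.*

*Proof.* (i) Take a cycle with the largest sum of elements. If it had no break, then $g(e+1)=g(e)+1$ for all its elements. Adding 1 to each would give a cycle with a larger sum.

(ii) If $\gamma(e)$ does not end in a contact, then $\lambda_e\subseteq\lambda_{g(e)}$. If it does, then $g(e)$ is solitary and $e$ is not a twin. So being labelled and being a twin both pass from $e$ to $g(e)$. It follows that a cycle with a faulty edge consists of solitary nodes. Along it, $\lambda_e\ne\lambda_{g(e)}$ exactly when $e$ is faulty. The label changes somewhere, so it changes in both directions. ∎

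**Lemma 6.** *Suppose all exits of a coloured chain are wrong, or all entries are. Then every match sends some $T$-node and some $F$-node to contacts. In particular, there is no match if all contacts have the same colour.*

*Proof.* Reversing the edges interchanges entries and exits, so we may assume that the exits are wrong. A match gives a folding. If $g(e)=e$, the match follows one copy identically from its entry to its exit, which is impossible. So $g$ has no fixed point.

Take a cycle with a break $e$. If $e<n$, the match changes copies at an exit, and $e$ is faulty. If $e=n$, let $e'$ be its predecessor on the cycle. Then $e'<n$, so the match continues beyond the last node of a copy. That node is an exit, and $e'$ is faulty. Now apply Lemma 5 (ii). ∎

Call a chain *forward* if all its entries are $T$-nodes and all its exits are $F$-nodes. By Lemma 6, both constant colourings of a forward chain are safe. Also, if its first entry is coloured $T$ in a safe colouring, then so are all its contacts.

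### 4.3. Reading a bit

Suppose $\mathcal G$ is an affine bit. By symmetry, assume that $n$ is an $F$-node.

By (B1), colouring all undecided nodes $T$ gives an ABox $\mathcal G^T$ with a match. This match is not a match under either safe colouring, so it sends $T$-nodes to two different undecided nodes. Hence $q$ has a first $T$-node $p$ and a last $T$-node $t$ with $p<t<n$.

Write $P_c(w)$ for $P(w)$ under the safe colouring $\sigma_c$.

**Lemma 7.** *The safe colourings can be named $\sigma_0,\sigma_1$ so that, for some node $w$ and some $k<t$,*

1. *$k\in P_1(w)\setminus P_0(w)$;*
2. *for no $k'>k$ in $P_0(w)\cup P_1(w)$ is there a homomorphism $q(k',n]\to q(k,n]$ sending $k'$ to $k$.*

*Proof.* Consider the triples $(w,k,c)$ such that $k\in P_c(w)$ and $q(k,n]$ has a match in $\mathcal G^T$ starting at $w$. A match of $q$ in $\mathcal G^T$ gives such a triple with $k=0$. Take one with maximal $k$, and name its colouring $\sigma_1$. As $\sigma_1$ is safe, $k<n$.

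Let $y$ be the image of $k+1$. By maximality, $y$ does not carry $\lambda_{k+1}$ under $\sigma_1$. So $k+1$ is a $T$-node, $\sigma_1(y)=F$ and $\sigma_0(y)=T$. In particular, $k<t$. If $k\in P_0(w)$, then $(y,k+1,0)$ contradicts maximality. So does any $k'$ violating (2). ∎

We attach to $\mathcal G$ an *outlet*. It consists of a chain of type $(t,n)^n$ and a copy of $q(k,n]$, called the *lead*. The first node of the lead is identified with $w$. Its last node loses its label and is identified with the first entry of the chain.

**Lemma 8.** *Let an ABox contain $\mathcal G$ with its outlet, and let all further edges meet them only at the last exit.*

1. *If a colouring extends $\sigma_1$ and colours the first entry $F$, then it has a match.*
2. *Suppose a colouring extends $\sigma_1$ and colours all contacts of the outlet $T$, or extends $\sigma_0$ and colours them all $F$. Then no match uses an edge of the lead.*

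*Proof.* Item 1 holds because $k\in P_1(w)$.

For item 2, suppose a match uses the lead. It is too short to go beyond the last exit. On the lead, it sends each node $e$ to the node numbered $e+d$, for a fixed $d$.

If $d\le0$, it sends $k'=k-d$ to $w$ and $q(k',n]$ into the lead. By Lemma 7, $k'=k$ and the colouring extends $\sigma_1$. But then the $F$-node $n$ is sent to a contact coloured $T$.

If $d>0$, then, since $k<t$, node $t$ is sent to a point after node $t$ of the lead. So $q[t,n]$ is matched within the copies of $q[t,n]$ in the lead and the chain. These copies form a forward chain for the CQ $q[t,n]$, once we regard the unused node $t$ of the lead as a contact. The colouring of this chain is constant, contrary to Lemma 6. ∎

### 4.4. Joining two bits

We now contradict (B2). By Lemma 4, this proves Theorem 3.

**Case 1: node 0 is a $T$-node.** Let $f$ be the first $F$-node. Apply Section 4.3 to a second copy $\mathcal G'$ of $\mathcal G$, with edges reversed and $F,T$ interchanged. This gives an *inlet*: a chain of type $(0,f)^n$ followed by a lead into $\mathcal G'$. For a suitable naming $\tau_0,\tau_1$ of the safe colourings of $\mathcal G'$:

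- $\tau_1$ forces the last exit of the inlet to be $F$;
- no match uses its lead under $\tau_1$ with all its contacts $F$, or under $\tau_0$ with all its contacts $T$.

Join the outlet to the inlet by one copy of type $(0,n)$. The two leads are now connected by a forward chain of type $(t,n)^n(0,n)(0,f)^n$.

The pair $(\sigma_1,\tau_1)$ has no safe extension, since the first entry must be $T$ and the last exit $F$. The pairs $(\sigma_1,\tau_0)$ and $(\sigma_0,\tau_1)$ extend safely by the constant colourings $T$ and $F$, respectively.

For $(\sigma_0,\tau_0)$, colour the contacts of the outlet $F$ and those of the inlet $T$. No match uses a lead. A match in the chain that visits contacts of both colours must cover the middle copy, and so sends node 0 to an $F$-contact. Any other match would also be a match under a constant colouring. So this colouring is safe, and exactly three pairs extend.

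**Case 2: node 0 is an $F$-node.** Colour all contacts of the chains of types $(p,n)^n$ and $(0,t)^n$ by $T$. Define two sets of $T$-nodes:

- $i\in I$ if $q[0,i]$ has a match in the first chain sending $i$ to the last exit;
- $j\in J$ if $q[j,n]$ has a match in the second chain sending $j$ to the first entry.

**Lemma 9.** *We have $t\notin I$ or $p\notin J$.*

*Proof.* Otherwise, take witnessing matches $h_1$ and $h_2$. Fold the edges $e\le t$ by $h_1$ and the edges $e>t$ by $h_2$. All contacts are coloured $T$, so by Lemma 5 (ii) no cycle of $g$ contains a faulty edge. The exits of the first chain are wrong. In particular, $t$ is faulty and lies on no cycle.

Take a cycle with a break $e$.

- If $e<t$, then $h_1$ changes copies at an exit, and $e$ is faulty.
- If $t<e<n$, then $h_2$ changes copies at an exit. So $g(e)=t$ lies on the cycle.
- If $e=n$, take $e'$ on the cycle with $g(e')=n$. The match $h_2$ sends each edge to an edge with a smaller number, so $e'\le t$. Then $\gamma(e')$ ends in an exit of the first chain, and $e'$ is faulty.

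Each case is a contradiction. ∎

Reversing the edges preserves Case 2 and interchanges the two alternatives of Lemma 9. So assume $t\notin I$, and let $i=\max(I\cup\{p\})$. Then $i<t$.

Take two copies of $\mathcal G$. Give each an outlet, prolonged to a chain of type $(t,n)^n(p,n)^n$. Let $z$ and $z'$ be the last exits of the two chains. Add a copy $L$ of $q$ whose node $i$ is replaced by $z$ and whose node $t$ is replaced by $z'$.

The pair $(\sigma_1,\sigma_1)$ forces $z$ and $z'$ to be $T$, so $L$ is a match. For each other pair, colour the chain after $\sigma_1$ by $T$ and the chain after $\sigma_0$ by $F$. We show that this is safe. By Lemmas 6 and 8, a match avoids the leads and uses an edge of $L$. There are two possibilities.

*(a) The match enters $L$ from the second chain.* It then sends some $e$ with $t\le e<n$ to $z'$. We can regard it as a match in the second chain prolonged by a copy of type $(t,n)$ whose exit is coloured $F$. If the second chain is coloured $F$, this contradicts Lemma 6. So it is coloured $T$. If $e>t$, the final exit is not reached and can be recoloured $T$, again contradicting Lemma 6. If $e=t$, then $t\in I$.

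*(b) The match lies in the first chain and $L$.* Together these form a chain whose last copy has type $(i,t)$. Consider the colours of $(z,z')$.

- $(F,F)$. All entries are wrong and the colouring is constant, contrary to Lemma 6.
- $(F,T)$. All entries are wrong, so some $T$-node is sent to $z'$. Only $n-t$ edges follow $z'$, so this node is $t$. Then $i$ is sent to $z$, which is coloured $F$.
- $(T,F)$. All exits are wrong, so some $T$-node $e$ is sent to a contact of the first chain. Let $e'$ be the node sent to $z$. Only $n-i$ edges follow $z$, so $e'\ge i$. Equality would send $t$ to $z'$, so $e'>i$. Thus the match arrives at $z$ along the first chain, and $e'<n$ because it uses $L$. Any node sent to an earlier contact is at most $e'-(n-p)<p$, and so is not a $T$-node. Hence $e=e'$ belongs to $I$ and exceeds $i$, a contradiction.

Again exactly three pairs extend. This completes the proof of Theorem 3. ∎

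## 5. Beyond directed paths: ⊕L-complete queries

We identify $T$ with 1 and $F$ with 0. Let LIN be the problem of solving equations $x+y+z=0$ over $\mathrm{GF}(2)$, where some variables have prescribed values. We use two facts.

- Solvability of linear systems over $\mathrm{GF}(2)$ is ⊕L-complete under logspace reductions, and ⊕L is closed under complement [7].
- With at most three variables per equation, solvability is not definable in finite-variable infinitary logic with counting [1]. This logic contains datalog and fixed-point logic with counting, and is closed under first-order interpretations.

Both facts pass to LIN by introducing auxiliary variables. So, for each example, it suffices to apply Lemma 1 with linear equations as constraints, and to give a first-order reduction from LIN.

Throughout, let $s^1=TTT$, $s^2=TFF$, $s^3=FTF$ and $s^4=FFT$. These are the triples that violate $x+y+z=0$.

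### 5.1. Working with labelled edges

A *sketch* is a bipartite multigraph with *upper* and *lower* nodes. Each edge carries a subset of a fixed alphabet $\Gamma$, and only upper nodes carry $A,F,T$. Homomorphisms preserve sides and node labels, and may send an edge labelled $I$ to any edge labelled $J\supseteq I$. Lemma 1 applies to sketches unchanged.

Order $\Gamma$ linearly. For $I\subseteq\Gamma$, let $O_I$ be the following oriented path. It starts with $\to$. For each letter of $\Gamma$ in turn, it continues with $\to$ if the letter is in $I$, and with $\to\leftarrow\to$ otherwise. It ends with $\to$. Then $O_I$ maps to $O_J$ iff $I\subseteq J$ [6, Observation 3.1]. The *encoding* of a sketch replaces each edge labelled $I$ by $O_I$, running from the lower to the upper end. It uses one binary predicate, and turns trees into trees and paths into oriented paths.

**Lemma 10.** *Let $q$ be a connected sketch with an edge. Answering $q$ over sketches and answering the d-sirup of its encoding are first-order reducible to each other. The reductions create no twins.*

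*Proof.* The nodes of an encoding lie on levels $0,\dots,|\Gamma|+2$, with the inner nodes of each $O_I$ strictly between the extremes. A homomorphism between encodings thus preserves levels and sends each $O_I$ into a single $O_J$. So it corresponds to a homomorphism of sketches.

Conversely, given an ABox, take an upper and a lower copy of each node and keep the labels on the upper one. Add an edge $I$ between lower $u$ and upper $v$ whenever $O_I$ can be walked from $u$ to $v$. This preserves the existence of a match under every colouring. ∎

### 5.2. A tree without twins

**Theorem 11.** *There is a twinless tree-shaped CQ $q$ with one binary predicate such that $(\mathsf{cov}^\bot_A,q)$ and $(\mathsf{cov}_A,q)$ are ⊕L-complete and not rewritable into datalog or fixed-point logic with counting.*

*Proof.* Let $\Gamma=\{\mathsf l,\mathsf r,\mathsf w,\mathsf t,\mathsf f,1,2,3\}$. The sketch $q$ has five upper nodes $b_0,\dots,b_4$, called *places*, and the following parts.

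- For $j=1,\dots,4$, a lower node $c_j$ has an edge $\{\mathsf l\}$ to $b_{j-1}$ and an edge $\{\mathsf r\}$ to $b_j$. For $m=1,2,3$, it has an edge $\{\mathsf w,m\}$ to a node $x_{jm}$ labelled by the $m$th letter of $s^j$.
- Each place $b_j$ has a *dummy*. This is a lower node $k_j$ with an edge $\{\mathsf l,\mathsf r\}$ to $b_j$, and edges $\{\mathsf w,1,2,3\}$ to a $T$-node $d_j$ and an $F$-node $e_j$.
- Each $T$-node has a pendant edge $\{\mathsf t\}$, and each $F$-node a pendant edge $\{\mathsf f\}$.
- Two *probes* are attached at $b_0$ and $b_4$. The first is a path $\{\mathsf l\}\{\mathsf w\}$ from $b_0$ to an unlabelled node with pendant edges $\{\mathsf t\}$ and $\{\mathsf f\}$. The second is a path $\{\mathsf r\}\{\mathsf w\}$ from $b_4$ to another such node.

A contested node has edges containing $\mathsf t$ and $\mathsf f$. So it can receive the end of a probe, as well as a solitary node of whichever colour it is given.

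**Upper bound.** Let $h$ be relevant.

First suppose that $h(d_j)$ or $h(e_j)$ is undecided for some $j$. Then both probes can be mapped at $h(b_j)$ through $h(k_j)$. So we can send all places to $h(b_j)$, all $c_i$ and $k_i$ to $h(k_j)$, the $T$-nodes to $h(d_j)$ and the $F$-nodes to $h(e_j)$. If both nodes are undecided, we can also interchange them. Let $\kappa_h$ be $h(d_j)=h(e_j)$, where a decided node stands for the label of its preimage.

Next suppose that all $h(d_j),h(e_j)$ are decided but some $h(x_{im})$ is not. With the same convention, let $\kappa_h$ be
$$h(x_{i1})+h(x_{i2})+h(x_{i3})=0.$$
It is violated if $h$ is a match. Conversely, if it is violated, then the three values spell some $s^j$. Send $b_0,\dots,b_{j-1}$ to $h(b_{i-1})$ and the other places to $h(b_i)$. Send $c_j$ to $h(c_i)$ and each $x_{jm}$ to $h(x_{im})$. Fold all other $c_{j'}$ and all dummies onto the dummies of these two places. Send both probes through $h(c_i)$ to the contested node. This is a match.

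In the remaining case, $h$ is always a match and we let $\kappa_h$ be $0=1$.

**Lower bound.** Given an instance of LIN, make each variable an upper node with pendant edges $\{\mathsf t\}$ and $\{\mathsf f\}$. Label it by its prescribed value, or by $A$ if it has none. For each equation add a *centre* with an edge $\{\mathsf w,m\}$ to its $m$th variable. Join the centre by $\{\mathsf l\}$ to a new *left place* and by $\{\mathsf r\}$ to a new *right place*. Give each place a dummy as in $q$, pendant edges included.

A colouring that violates an equation has a match, as above. Conversely, consider a match. Only variables have both a $\mathsf t$-edge and an $\mathsf f$-edge. So the probes force $b_0$ to a left place and $b_4$ to a right place. Every $b_j$ goes to a place, so for some $j$ the image of $b_{j-1}$ is a left place and that of $b_j$ is a right place. Then $c_j$ goes to a centre, whose variables spell $s^j$.

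Thus the safe colourings are exactly the solutions. The instance has no twins, so Lemma 10 gives the result for both ontologies. ∎

### 5.3. An oriented path

**Theorem 12.** *There is a CQ $q$ that is an oriented path with one binary predicate, twins and solitary ends such that $(\mathsf{cov}_A,q)$ is ⊕L-complete and not rewritable into datalog or fixed-point logic with counting.*

A path has no room for pendant edges, so the markers $\mathsf t,\mathsf f$ must be placed on the path itself. A match then has to reach the three variables of an equation in a fixed order, and the middle one cannot be marked by its sign. The construction deals with both difficulties.

*Proof.* A *step* labelled $I$ joins two upper nodes through a private lower node, with both edges labelled $I$. A step $I$ can be mapped to a step $J\supseteq I$ by crossing it or by staying at either end. We write paths as words of steps, omitting the braces around single letters.

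**The query.** Use the letters $\mathsf l,\mathsf r,\mathsf u,\mathsf w$, $\alpha_1,\alpha_2,\beta_1,\beta_2$, $\mathsf m_1,\mathsf m_2,\mathsf m_3$, and $\mathsf a_j,\mathsf b_j$ for $j=1,\dots,4$.

There are five special label sets $X_T,X_F,Y,Z_T,Z_F$, called *ports*, of three *kinds* $X,Y,Z$. A triple $s_1s_2s_3$ *uses* $X_{s_1}$, $Y$ and $Z_{s_3}$ with the signs $s_1$, $s_2$ and $s_3$, respectively. The ports contain the following letters.

- All ports contain $\mathsf w$.
- Kind $X$ contains $\mathsf m_2,\mathsf m_3$, kind $Y$ contains $\mathsf m_1,\mathsf m_3$, and kind $Z$ contains $\mathsf m_1,\mathsf m_2$.
- A port contains $\mathsf a_j$ unless $s^j$ uses it with sign $F$. It contains $\mathsf b_j$ unless $s^j$ uses it with sign $T$.

For $s^j=s_1s_2s_3$ and a *type* $\tau\in\{1,2\}$, the *parity bridge* $H_{j\tau}$ is
$$\bullet\overset{\mathsf l}{-\!\!-}x^\circ\overset{X_{s_1}}{-\!\!-}x\overset{\{\mathsf w,\alpha_\tau\}}{-\!\!-}y^\circ\overset{Y}{-\!\!-}y\overset{\{\mathsf w,\beta_\tau\}}{-\!\!-}z\overset{Z_{s_3}}{-\!\!-}z^\circ\overset{\mathsf r}{-\!\!-}\bullet$$
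with $x,y,z$ labelled $s_1,s_2,s_3$. We say that $x,y,z$ have kinds $X,Y,Z$. A ninth bridge has no labelled nodes:
$$H_0=\mathsf l\ \mathsf w^4\,\{\mathsf w,\mathsf m_1\}\{\mathsf w,\mathsf m_2\}\{\mathsf w,\mathsf m_3\}\,\mathsf w^4\ \mathsf r.$$
The *interior* of a bridge omits its first and last steps. List the nine bridges as $H^1,\dots,H^9$.

Let $K$ be their concatenation, with $\mathsf u$ added to every step and every solitary node made a twin. Let $N$ be its number of steps. Define the *block* $D=\mathsf u^NK\,\mathsf u^N$ and the *probe*
$$\Phi=\mathsf w^7\{\mathsf w,\mathsf a_1\}\{\mathsf w,\mathsf b_1\}\cdots\mathsf w^7\{\mathsf w,\mathsf a_4\}\{\mathsf w,\mathsf b_4\}.$$
Writing $\Phi^{-1}$ for $\Phi$ reversed, we put
$$q=\Phi^{-1}\,\mathsf l\ \mathsf u^N\,D\,H^1\,D\,H^2\cdots D\,H^9\,D\,\mathsf u^N\ \mathsf r\,\Phi.$$

**Claim 12.1.** *In a coloured sketch, let $o$ be joined by an $\mathsf l$-step to the last node of an image of $D$. Let $o'$ be joined by an $\mathsf r$-step to the first node of an image of $D$. If $\Phi$ can be read from both $o$ and $o'$, and the interior of some bridge has a match from $o$ to $o'$, then $q$ has a match.*

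*Proof.* Use the given match for that bridge. Fold the blocks and bridges before it into the first image of $D$. Each $K$ goes identically, each bridge goes to its copy in $K$, and the $\mathsf u$-steps cover the distances between them. The initial $2N$ $\mathsf u$-steps let this part start at the last node of the block, where it also ends. Then send $\Phi^{-1}\mathsf l$ through $o$. The part after the bridge is symmetric. ∎

**Claim 12.2.** *If $v$ is contested, then $\Phi$ can be read from every node within four $\mathsf w$-steps of $v$.*

*Proof.* The node $v$ is an image of a $T$-node of some $H_{i\tau}$ and of an $F$-node of some $H_{i'\tau'}$. Fix $j$. If $i=i'=j$, then the two ports at $v$ supply $\mathsf a_j$ and $\mathsf b_j$. Otherwise, say $i\ne j$. Then $s^i$ and $s^j$ differ in the first or last letter. So one of the end ports of $H_{i\tau}$ is not used by $s^j$, and contains both letters.

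In either case, $\{\mathsf w,\mathsf a_j\}\{\mathsf w,\mathsf b_j\}$ can be read by staying at a node within three $\mathsf w$-steps of $v$. The factors $\mathsf w^7$ suffice to reach these nodes in turn. ∎

**Upper bound.** Let $h$ be relevant. If it sends no solitary node to an undecided one, let $\kappa_h$ be $0=1$. Otherwise, fix a bridge $H_{i\tau}$ in which one of $h(x),h(y),h(z)$ is undecided, and hence contested.

Suppose one of these undecided nodes is an image, under pre-matches, of solitary nodes of two different kinds. Its ports then supply all of $\mathsf m_1,\mathsf m_2,\mathsf m_3$. So the interior of $H_0$ has a match from $h(x^\circ)$ to $h(z^\circ)$. By the two claims, every colouring has a match, and we let $\kappa_h$ be $0=1$.

Otherwise let $\kappa_h$ be $h(x)+h(y)+h(z)=0$, where a decided node stands for the label of its preimage. It is violated if $h$ is a match. Suppose it is violated, with values $s^j=s_1s_2s_3$.

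If $s_1$ is the label of $x$, put $o=h(x^\circ)$. If not, then $h(x)$ is contested. So another pre-match sends to $h(x)$ a node labelled $s_1$, necessarily of kind $X$. Let $o$ be the image of the neighbouring node $x^\circ$ under that pre-match. In both cases, $o$ has an $X_{s_1}$-step to $h(x)$ and an $\mathsf l$-step to the end of an image of $D$.

Choose $o'$ in the same way at $h(z)$. The interior of $H_{j\tau}$ now has a match from $o$ to $o'$, and both nodes are within four $\mathsf w$-steps of a contested node. The claims give a match of $q$.

**Lower bound.** Consider systems with variables of three sorts $X,Y,Z$, some with prescribed values. Each equation $x+y+z=0$ has one variable of each sort and a type $\tau\in\{1,2\}$. Each $Y$-variable occurs in at most one equation of each type.

LIN reduces to this problem. Two equations of different types sharing a fresh $Y$-variable express $x+z+x'+z'=0$. Give each original variable $v$ copies $v^X,v^Z$, and impose $v^X+v^Z+0+0=0$. Replace $v_1+v_2+v_3=0$ by $v_1^X+v_2^Z+v_3^X+0=0$. Each 0 is a fresh variable with that prescribed value.

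Given such a system, build a sketch from steps. Each variable is a node labelled by its prescribed value, or by $A$.

- An $X$-variable $x$ has a step $X_T\cup X_F$ to a new node $x^\circ$. This node has an $\mathsf l$-step to the last node of a new *left block*.
- A $Z$-variable $z$ has a step $Z_T\cup Z_F$ to a new node $z^\circ$. This node has an $\mathsf r$-step to the first node of a new *right block*.
- A $Y$-variable $y$ has a step $Y$ to a new node $y^\circ$.
- An equation of type $\tau$ adds a step $\{\mathsf w,\alpha_\tau\}$ between $x$ and $y^\circ$, and a step $\{\mathsf w,\beta_\tau\}$ between $y$ and $z$.

The sets $X_T\cup X_F$ and $Z_T\cup Z_F$ contain all $\mathsf a_j,\mathsf b_j$. So $\Phi$ can be read from every $x^\circ$ and $z^\circ$. By Claim 12.1, a colouring that violates an equation has a match.

Conversely, consider a match. All steps of $\Phi$ contain $\mathsf w$, so each probe goes either outside the blocks or into the interior of one bridge copy in a block. The latter is impossible. A copy of $H_0$ has no ports. In a copy of $H_{j\tau}$, the three port steps are disjoint and each contains only one of $\mathsf a_j,\mathsf b_j$.

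Steps containing $\mathsf u$ occur only in blocks, so each block of $q$ goes into a single block. The probes force the first into a left block and the last into a right block. Hence some bridge leads from a left block to a right block. Its interior cannot go inside a block, since then both ends of the bridge would lie in that block. So its interior leads from some $x^\circ$ to some $z^\circ$, outside the blocks.

This bridge is not $H_0$, because port steps of different kinds are disjoint and no kind contains all three $\mathsf m_i$. So it is some $H_{j\tau}$. Its first four interior steps must all be crossed, because after each of them the next step is available only at the far end. The bridge thus visits an $X$-variable, then $y^\circ$ and $y$ for some $Y$-variable $y$, and then a $Z$-variable. As $y$ occurs in only one equation of type $\tau$, these are the variables of one equation. They spell $s^j$, so the equation is violated.

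**Solitary ends.** At each end of $q$, attach an unlabelled copy of the segment from that end to the nearest twin, and label its far end $T$. The new parts fold back onto $q$, so we obtain an equivalent path with solitary ends. Lemma 10 completes the proof. ∎

## 6. Conclusion

The two statements behind the P/coNP boundary of [10] have different reach. Counting solitary nodes stops working as soon as twins are allowed. The dichotomy between datalog-rewritability and coNP-hardness continues to hold on directed paths with solitary ends, because the orientation lets us turn any affine bit into a non-affine relation. On oriented paths with twins, and on trees even with disjoint classes, a single CQ can enforce all four clauses of a parity equation at once. Any classification of those families must therefore accommodate ⊕L-complete queries with no datalog rewriting.

### 6.1. Next steps

1. Does Theorem 3 hold for all directed paths? In Lemma 8, a match that runs ahead of the lead ends before the first contact. This can fail if $q$ continues after its last solitary node.
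2. Is there a polynomial-time test for the two cases of Theorem 3, and where is the boundary between NL and P when twins are present?
3. Does the dichotomy hold for twinless oriented paths, or for ditrees?
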